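# Consistency and Normality from One Network: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang and Neville (2011) studied the estimation of a templated Markov network from a single growing graph. Their main result states that, under local finiteness and weak dependence, the maximum likelihood estimator (MLE) and the generalized maximum pseudolikelihood estimator (MPLE) are consistent and asymptotically normal. We give a short analysis based on two elementary lemmas. A curvature bound proves both consistency statements at once, with rate $n^{-1/2}$. One differentiation of a characteristic function gives the limit law of the MPLE. The normality statements turn out to be false as printed, and we give a counterexample to both. For the MPLE we prove a necessary and sufficient condition for normality, which covers every case in which the original statement is true. For the MLE we prove normality when the information matrix converges locally uniformly, a hypothesis that supplies two steps the original argument takes without proof.

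## 1 Introduction

A relational model is often fitted to one network, in which all the labels may depend on one another. More data then means a larger graph, and the limit theory for independent samples does not apply. Xiang and Neville (2011), referred to below as XN, proposed an asymptotic theory for this setting that needs neither a lattice nor shift invariance. Its main result consists of their Propositions 2 and 3 (consistency of the MLE and MPLE) and their Propositions 4 and 5 (asymptotic normality). Their proof sketches use uniform convergence of the objectives, convex conjugates, a packing argument for relative entropy, and two applications of Stein's method.

The aim of this paper is a simpler proof that is also complete. We rely on two features of the model: a local score has mean zero given the rest of the network, and a local conditional density is bounded above and below. The only limit theorems that the proof imports are Slutsky's lemma and the continuity theorems for characteristic and moment generating functions.

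The normality statements need a correction. Weak dependence controls the variance of the feature sum, but it does not make the observed information converge to a constant. We exhibit a weakly dependent network on which neither estimator has a normal limit. What we prove is therefore the following.

- **Consistency** holds for both estimators under the assumptions used by XN, and the error is $O_P(n^{-1/2})$.
- **The MPLE** is asymptotically normal if and only if its empirical sandwich matrix converges in probability to a constant.
- **The MLE** is asymptotically normal if its information matrix converges uniformly on $n^{-1/2}$-neighborhoods of the true parameter. This is an added hypothesis. We show that neither the convergence nor the uniformity can be omitted, but we do not claim that the hypothesis is necessary in every model.

Section 2 sets out the model and its assumptions. Section 3 contains the proof. Section 4 gives the counterexamples, on which the proof does not depend. We discuss earlier work in Section 5 and conclude in Section 6.

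## 2 Model Formulation

### 2.1 Templated Markov Networks

Let $G$ be a finite graph whose nodes are covered by $n$ cliques. We consider a sequence of such graphs with $n\to\infty$. Each node $v$ has an attribute $x_v$ and a label $y_v$. Each clique $C$ has a feature vector $\phi^C\in\mathbb R^p$ that depends on the variables in $C$. The feature function may vary with the clique, so several templates are allowed. The model is

$$dP_\theta=\frac{e^{\langle\theta,T\rangle}}{Z(\theta)}\,d\nu,\qquad T=\sum_C\phi^C,$$

where $\nu$ is a product of probability measures, one for each attribute and each label. The data are drawn from $P=P_{\theta_0}$, as in Equation (10) of XN. The parameter space $\Theta$ is compact. The point $\theta_0$ is interior to it, as XN's use of the score equations requires. We write $K$ for the convex hull of $\Theta$.

For a node set $S$, let $\mathcal F_S$ be generated by all the attributes and by the labels outside $S$. Let $\ell_S(\theta)$ be the log conditional density of the labels in $S$ given $\mathcal F_S$. Differentiation gives

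$$u_S(\theta):=\nabla\ell_S(\theta)=T-E_\theta[T\mid\mathcal F_S],\qquad H_S(\theta):=-\nabla^2\ell_S(\theta)=\operatorname{Cov}_\theta(T\mid\mathcal F_S).\tag{1}$$

The MLE $\hat\theta$ maximizes $\ell_G$ over $\Theta$. Given a family of $m$ node sets, called components, the MPLE $\tilde\theta$ maximizes $\sum_S\ell_S$. Sums over $S$ always run over the components, which may overlap.

Let $\bar S$ be the union of the cliques that meet $S$, and write $S\sim S'$ if some clique meets both $S$ and $S'$. Cliques that miss $S$ cancel in (1), so $u_S$ and $H_S$ depend only on the variables in $\bar S$. Table 1 defines the normalized quantities. An omitted parameter is always $\theta_0$.

| | Likelihood | Pseudolikelihood |
|---|---|---|
| Estimation error | $\delta=\sqrt n(\hat\theta-\theta_0)$ | $\tilde\delta=\sqrt m(\tilde\theta-\theta_0)$ |
| Score | $W=n^{-1/2}u_G$ | $\tilde W=m^{-1/2}\sum_Su_S$ |
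| Information | $V(\theta)=n^{-1}H_G(\theta)$ | $\tilde V(\theta)=m^{-1}\sum_SH_S(\theta)$ |
| Empirical score covariance | | $Q=m^{-1}\sum_S\sum_{S'\sim S}u_Su_{S'}^\top$ |

Table 1: Notation. The matrices $\mathcal V$, $\tilde{\mathcal V}$ and $\mathcal C$ of XN are the limits of $EV$, $E\tilde V$ and $EQ$.

### 2.2 Assumptions and Their Consequences

**Definition 1** (Local finiteness). *The features and the sums $\sum_{C\ni v}|C|$ are uniformly bounded. The components cover $G$ and have bounded size, and each node lies in a bounded number of them.*

In particular, $m$ and $n$ have the same order.

**Definition 2** (Weak dependence). *The matrix $n^{-1}\operatorname{Cov}(T)$ has a finite limit.*

**Definition 3** (Identifiability). *For every $\theta\in\Theta$ other than $\theta_0$,*

$$\liminf_{n\to\infty}\frac1m\sum_SE[\ell_S(\theta_0)-\ell_S(\theta)]>0 .$$

XN do not define identifiability formally. Their proofs use it as a uniform positive lower bound on local Kullback–Leibler divergences. Definition 3 asks for such a bound only on average. We state it for labels given attributes, since that is the law both estimators fit. For results about the MLE, any one family of components satisfying the definitions will do, such as the cliques themselves.

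We assume all three conditions throughout. The letter $c$ denotes positive constants that do not depend on $n$, $S$, the data, or parameters in $K$. We write $A\succeq B$ when $A-B$ is positive semidefinite. Local finiteness has two consequences.

**Orthogonality.** We have $E_\theta[u_S(\theta)\mid\mathcal F_S]=0$, and $u_{S'}(\theta)$ is $\mathcal F_S$-measurable unless $S'\sim S$. Thus only pairs $S\sim S'$ contribute to the second moment of the total score. Let $D$ be a uniform bound on the number of $S'\sim S$. The inequality $2ab\le a^2+b^2$ gives, for every vector $a$,

$$E_\theta\Big[\Big\langle a,\sum_Su_S(\theta)\Big\rangle^2\,\Big|\,x\Big]\le D\sum_SE_\theta[a^\top H_S(\theta)a\mid x].\tag{2}$$

Hence $E|\tilde W|^2=O(1)$. By the law of total variance, also $E|W|^2\le n^{-1}\operatorname{tr}\operatorname{Cov}(T)=O(1)$. This is our only use of weak dependence.

**Bounded densities.** For $\theta\in K$, the law of a bounded number of variables given all the others has a $\nu$-density between $c$ and $1/c$. By averaging, the same holds given only some of the others. Since a variance is a minimal mean squared deviation,

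$$H_S(\theta)\succeq c\,H_S(\theta')\qquad\text{for every component $S$ and all }\theta,\theta'\in K.\tag{3}$$

Moreover, if $h\succeq0$ is a bounded function of the variables in $\bar S$, then

$$E[h\mid\text{variables outside }\bar S]\succeq c\,Eh,\qquad E_\theta[h\mid x]\succeq c\,E[h\mid x].\tag{4}$$

All these conditional expectations are explicit integrals, so the inequalities hold at every configuration.

## 3 Asymptotic Analysis of Estimators

### 3.1 Asymptotic Consistency

Both scores are bounded in probability, so it remains to show that both objectives are strongly concave.

**Lemma 1.** *There is $\kappa>0$ such that, with probability tending to one, $\tilde V(\theta)\succeq\kappa I$ and $V(\theta)\succeq\kappa I$ for all $\theta\in K$.*

*Proof.* Let $\theta=\theta_0+a\in\Theta$. By Taylor's formula, $Eu_S=0$ and (3), the average in Definition 3 is at most $c^{-1}a^\top(E\tilde V)a$. So every limit point of the bounded sequence $E\tilde V$ is positive definite, and $E\tilde V\succeq cI$ for large $n$.

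Let $\bar H_S$ be the conditional mean of $H_S$ given the variables outside $\bar S$. The difference $H_S-\bar H_S$ is bounded, has mean zero given those variables, and depends only on the variables in cliques that meet $\bar S$. Each difference is therefore uncorrelated with all but a bounded number of the others. By Chebyshev's inequality and (4),

$$\tilde V=\frac1m\sum_S\bar H_S+O_P(m^{-1/2}),\qquad \frac1m\sum_S\bar H_S\succeq c\,E\tilde V.$$

Thus, for a suitable $c$, the event $A=\{\tilde V\succeq cI\}$ has probability tending to one. By (3), this proves the first claim.

For the second, fix $\theta\in K$ and a vector $a$. Put

$$g=\Big\langle a,\sum_Su_S(\theta)\Big\rangle,\qquad b=\sum_SE_\theta[a^\top H_S(\theta)a\mid x].$$

Since $u_G(\theta)-u_S(\theta)$ is $\mathcal F_S$-measurable, $E_\theta[\langle a,u_G(\theta)\rangle\,g\mid x]=b$. Cauchy–Schwarz and (2) give $b^2\le a^\top H_G(\theta)a\cdot Db$. Using (3) and (4), we obtain

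$$H_G(\theta)\succeq\frac1D\sum_SE_\theta[H_S(\theta)\mid x]\succeq cm\,E[\tilde V\mid x]\succeq cm\,P(A\mid x)\,I.$$

Finally, $P(A\mid x)\to1$ in probability because $P(A)\to1$. ∎

**Proposition 1.** *Both $\delta$ and $\tilde\delta$ are bounded in probability. In particular, $\hat\theta\xrightarrow{P}\theta_0$ and $\tilde\theta\xrightarrow{P}\theta_0$.*

*Proof.* On the event of Lemma 1, Taylor's formula gives

$$0\le\ell_G(\hat\theta)-\ell_G(\theta_0)\le\langle\delta,W\rangle-\tfrac\kappa2|\delta|^2 .$$

Hence $|\delta|\le2|W|/\kappa$. The same inequality for $\sum_S\ell_S$ gives $|\tilde\delta|\le2|\tilde W|/\kappa$. ∎

### 3.2 Asymptotic Normality

By Proposition 1, with probability tending to one both estimators are interior points of $\Theta$, so they solve their score equations. We treat the MLE first.

**Proposition 2.** *Suppose that, for a constant matrix $\mathcal V$ and every $r>0$,*

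$$\sup_{|t|\le r}\big\|V(\theta_0+t/\sqrt n)-\mathcal V\big\|\xrightarrow{P}0.\tag{5}$$

*Then $\mathcal V$ is invertible and $\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}\mathcal N(0,\mathcal V^{-1})$.*

*Proof.* Lemma 1 gives $\mathcal V\succeq\kappa I$. Choose $\varepsilon_n\to0$ so that the event $B_n$ that the supremum in (5) with $r=1$ is at most $\varepsilon_n$ has probability tending to one. This event depends only on $x$.

The function $t\mapsto\log E[e^{\langle t,W\rangle}\mid x]$ and its gradient vanish at $0$, and its Hessian is $V(\theta_0+t/\sqrt n)$. On $B_n$ it is therefore within $\varepsilon_n$ of $t^\top\mathcal Vt/2$ for $|t|\le1$. Hence

$$E[e^{\langle t,W\rangle}\mid B_n]\to e^{t^\top\mathcal Vt/2}\qquad(|t|\le1),$$

and so $W\xrightarrow{D}\mathcal N(0,\mathcal V)$. By the score equation, Proposition 1 and (5),

$$W=\Big(\int_0^1V(\theta_0+s\delta/\sqrt n)\,ds\Big)\delta=\mathcal V\delta+o_P(1).\qquad∎$$

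The proof of Proposition 4 in XN asserts that $V\to\mathcal V$ and discards a Taylor remainder that depends on $n$. Condition (5) justifies these two steps. Section 4 shows that each can fail without it.

For the MPLE we need a central limit theorem that allows a random variance. Call a function of $(x,y)$ *insensitive* if it is $O(1)$ and changes by $O(1/m)$ when the labels in any one component are changed, uniformly over configurations. Both $\tilde V$ and $Q$ are insensitive, because each is $1/m$ times a sum of $O(m)$ bounded terms, of which a bounded number involve any given component. Any fixed locally Lipschitz function of insensitive functions is insensitive.

**Lemma 2.** *For every insensitive random vector $t$,*

$$E\,e^{i\langle t,\tilde W\rangle}=E\,e^{-t^\top Qt/2}+O(m^{-1/2}).$$

*Proof.* Put $q=t^\top Qt$, which is insensitive. We interpolate between the two sides with the bounded random variable

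$$F=\exp\{is\langle t,\tilde W\rangle-(1-s^2)q/2\},\qquad0\le s\le1.$$

Let $w_S=m^{-1/2}\sum_{S'\sim S}u_{S'}$. Then $q=m^{-1/2}\sum_S\langle t,u_S\rangle\langle t,w_S\rangle$, so

$$\frac{\partial F}{\partial s}=\big(i\langle t,\tilde W\rangle+sq\big)F=\frac i{\sqrt m}\sum_S\langle t,u_S\rangle\big(1-is\langle t,w_S\rangle\big)F.\tag{6}$$

Let $t_S$ and $q_S$ be the values of $t$ and $q$ after the labels in $S$ are reset to a fixed value. These two quantities and $\tilde W-w_S$ are $\mathcal F_S$-measurable. Hence so is

$$F_S=\exp\{is\langle t_S,\tilde W-w_S\rangle-(1-s^2)q_S/2\}.$$

Write $\rho=(1+|\tilde W|)/m$. Both $\rho$ and $|w_S|$ are uniformly $O(m^{-1/2})$. Insensitivity gives

$$F_S=F\exp\{-is\langle t,w_S\rangle+O(\rho)\}=\big(1-is\langle t,w_S\rangle\big)F+O(\rho).$$

So the summand in (6) equals $\langle t_S,u_S\rangle F_S+O(\rho)$. The first term has mean zero because $E[u_S\mid\mathcal F_S]=0$, and $E\rho=O(1/m)$ by (2). Therefore $E[\partial F/\partial s]=O(m^{-1/2})$ uniformly in $s$. Integrating over $s$ finishes the proof. ∎

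Since $t$ may be random, it can absorb the inverse information matrix. The lemma then applies directly to the estimator.

**Proposition 3.** *For any constant positive semidefinite matrix $\Sigma$,*

$$\sqrt m(\tilde\theta-\theta_0)\xrightarrow{D}\mathcal N(0,\Sigma)\quad\text{if and only if}\quad\tilde V^{-1}Q\tilde V^{-1}\xrightarrow{P}\Sigma.$$

*In particular, if $\tilde V\xrightarrow{P}\tilde{\mathcal V}$ and $Q\xrightarrow{P}\mathcal C$, the limit is $\mathcal N(0,\tilde{\mathcal V}^{-1}\mathcal C\tilde{\mathcal V}^{-1})$.*

*Proof.* Let $R=\operatorname{adj}(\tilde V)/\max(\det\tilde V,\kappa^p)$, where $\operatorname{adj}$ is the adjugate. This matrix is symmetric and insensitive, and it equals $\tilde V^{-1}$ on the event of Lemma 1.

The third derivatives of $\ell_S$ are uniformly bounded, since up to sign they are conditional cumulants of a bounded sum of features. The score equation therefore gives $\tilde W=\tilde V\tilde\delta+O(|\tilde\delta|^2/\sqrt m)$. By Proposition 1, $\tilde\delta=R\tilde W+o_P(1)$. For a fixed vector $a$, Lemma 2 with $t=Ra$ yields

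$$E\,e^{i\langle a,\tilde\delta\rangle}=E\,e^{-a^\top RQRa/2}+o(1).\tag{7}$$

If $RQR\xrightarrow{P}\Sigma$, the right side tends to $e^{-a^\top\Sigma a/2}$ by bounded convergence. This proves normality.

Conversely, suppose $\tilde\delta\xrightarrow{D}\mathcal N(0,\Sigma)$, and let $X=\exp\{-a^\top(RQR-\Sigma)a/2\}$. Applying (7) to $a$ and to $\sqrt2\,a$ gives $EX\to1$ and $EX^2\to1$. Thus $X\xrightarrow{P}1$ for every $a$. Since $RQR$ is symmetric, $RQR\xrightarrow{P}\Sigma$. ∎

The last sentence of Proposition 3 gives the conclusion of Proposition 5 in XN. Their argument takes its two hypotheses for granted: the first in the Taylor expansion, and the second in dropping the first term of the decomposition in their Lemma 3. Equation (7) holds with neither hypothesis, and without weak dependence.

## 4 Counterexamples

Both examples use the Ising model on the box $\{1,\dots,L\}^2$ with free boundary. This is the law on signs $\sigma_v$ proportional to $\exp(\beta\sum_{uv}\sigma_u\sigma_v)$, where the sum is over edges. Let $\bar\sigma$ be the average sign. We use two classical facts, whose derivation is recalled in the appendix. There is $\beta_1$ such that, for $\beta>\beta_1$:

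- **(I1)** $L^{-2}\operatorname{Var}(\sum_{uv}\sigma_u\sigma_v)$ converges as $L\to\infty$, locally uniformly in $\beta$.
- **(I2)** $E|\bar\sigma|\ge1/2$ for all $L$.

### 4.1 Weak Dependence Does Not Imply Normality

Orient the edges of the box upward and to the right. For each edge $(u,v)$, add a new node $w$ and form the clique $(u,v,w)$. All attributes and labels are signs, and $\nu$ is uniform. There is one template, with the scalar feature

$$\phi=x_ux_v+\xi_w,\qquad \xi_w=\begin{cases}y_w&\text{if }x_u=1,\\ x_w&\text{if }x_u=-1.\end{cases}$$

Let $\Theta$ be a compact interval in $(\beta_1,\infty)$, and take the cliques as components. Local finiteness is clear.

Under $P_\theta$, the attributes on the box follow the Ising model with $\beta=\theta$. The $\xi_w$ are independent of them and of each other, with mean $\tanh\theta$. By (I1), weak dependence holds at every $\theta\in\Theta$, even uniformly.

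Given $x$, the labels are independent. A label $y_w$ with $x_u=1$ has mean $\tanh\theta$, and all other labels are uniform. Hence $\sum_S\ell_S=\ell_G$, and the two estimators coincide. Identifiability holds because $P(x_u=1)=1/2$.

Let $\pi$ be the fraction of cliques with $x_u=1$. Then $\pi=(1+\bar\sigma)/2+O(1/L)$, where $\bar\sigma$ is the average attribute on the box. We have $V=\tilde V=\pi/\cosh^2\theta_0$. The $u_S$ are bounded and independent given $x$, so $Q=\tilde V+o_P(1)$. By Lemma 1,

$$\tilde V^{-1}Q\tilde V^{-1}=\frac{\cosh^2\theta_0}{\pi}+o_P(1).$$

If this converged in probability to a constant, so would $\bar\sigma$. By symmetry the limit of $\bar\sigma$ would be zero, contradicting (I2). By Proposition 3, the common error $\delta=\tilde\delta$ does not converge to $\mathcal N(0,\Sigma)$ for any $\Sigma$. Thus Propositions 4 and 5 of XN both fail as printed.

### 4.2 Convergence at the True Parameter Is Not Enough

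The second example shows that (5) cannot be replaced by $V\to\mathcal V$. There are no attributes. The labels are signs $\sigma_v$ on the box, together with a pair of signs $(\xi_j,\zeta_j)$ at each of $N=L^4$ isolated nodes. Take $\nu$ uniform, $\beta>\beta_1$, and

$$T=\Big(\sum_{uv}\sigma_u\sigma_v+\sum_j\xi_j,\ \ \sum_v\sigma_v+\sum_j\zeta_j\Big),\qquad\theta_0=(\beta,0).$$

Here $n/N\to1$, and the isolated nodes give identifiability. By (I2), we may pass to a subsequence on which $E\bar\sigma^2\to\mu>0$. By (I1) and sign symmetry,

$$V=n^{-1}\operatorname{Cov}(T)\to\mathcal V=\operatorname{diag}\big(1/\cosh^2\beta,\ 1+\mu\big).$$

Since $|\sum_v\sigma_v|\le\sqrt N$, the second score equation gives, with probability tending to one,

$$\Big|\sqrt N\tanh\hat\theta_2-N^{-1/2}\sum_j\zeta_j\Big|\le2.$$

Any limit law of $\sqrt n\,\hat\theta_2$ therefore gives $[r,\infty)$ at least the standard normal mass of $(r+2,\infty)$. For large $r$ this rules out the predicted limit $\mathcal N(0,1/(1+\mu))$.

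## 5 Related Work

The model and the statements considered here are due to Xiang and Neville (2011). We have not reproved their separate efficiency comparisons. For Gibbs fields on lattices, consistency was studied by Geman and Graffigne (1987) and Comets (1992), and Janžura (1997) treats the asymptotics of both estimators.

The ingredients of our consistency proof have precedents. Combining a second moment bound for the score with a curvature bound is a standard strategy, used for pseudolikelihood by Chatterjee (2007). Bounding the frequency of informative neighborhoods through positive conditional densities goes back at least to Geman and Graffigne. Linear lower bounds for the variance of a Gibbs sum go back to Dobrushin and Nahapetian (1974). The covariance identity by which Lemma 1 passes from the pseudolikelihood to the likelihood is the one XN use to compare efficiencies. Proposition 2 specializes the idea of Sweeting (1980), that convergence and continuity of the information imply normality, and we claim no novelty for that idea.

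The closest work to Lemma 2 concerns conditionally centered fields. Jensen and Künsch (1994) used conditional centering in place of mixing. Comets and Janžura (1998) proved a randomly normalized central limit theorem on the lattice by Stein's method, assuming that the empirical variance is strictly positive, and applied it to the MPLE. Deb (2025) obtained studentized and Gaussian mixture limits by the method of moments and a combinatorial pruning argument. That work covers dense interactions, which ours does not, and it already contains an MPLE with a Gaussian mixture limit.

Removing the terms that depend on one component is the device of Stein (1972) and Bolthausen (1982). Interpolation toward a Gaussian with random variance appears, on Wiener space, in Nourdin, Nualart and Peccati (2016). Our simplification is to combine the two while letting the test vector $t$ be random. The proof never divides by $Q$, so it needs no lower bound on the empirical variance. It also needs no Stein characterization, no computation of higher moments, and no separate proof that the score and the information converge jointly.

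## 6 Conclusion

One curvature bound gives consistency of both estimators on a single network, and one interpolation determines exactly when the MPLE is asymptotically normal. Weak dependence enters only to bound the likelihood score. It does not by itself give normality, because the information may stay random or may vary on the scale of the estimation error. We leave open whether normality of the MLE has a necessary and sufficient condition as simple as the one in Proposition 3.

## A Appendix: The Ising Facts

These standard arguments are needed only for Section 4. Draw a dual edge across each edge of the box. A *contour* is a nonempty connected set of dual edges with even degree at the center of each unit square of the box. Up to a global sign, configurations correspond to families of vertex-disjoint contours, which mark the edges with unequal signs. The partition function is $2e^{2\beta L(L-1)}\Xi_L(\beta)$, where $\Xi_L$ sums $\prod_\gamma e^{-2\beta|\gamma|}$ over these families. At most $M^k$ contours of length $k$ pass through a given dual vertex, for an absolute constant $M$.

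**(I1).** The theorem of Kotecký and Preiss (1986) implies that $\Xi_L(\beta)\ne0$, for complex $\beta$, whenever

$$\sum_{\gamma'\text{ meeting }\gamma}\big|e^{-2\beta|\gamma'|}\big|\,e^{|\gamma'|}\le|\gamma|\qquad\text{for every contour }\gamma.$$

The counting bound gives this on a half-plane $\operatorname{Re}\beta>\beta_1$. There $f_L=L^{-2}\log\Xi_L$ is analytic, and $\operatorname{Re}f_L\le L^{-2}\sum_\gamma|e^{-2\beta|\gamma|}|=O(1)$. For real $\beta$, $f_L$ converges to a finite limit, by the existence of the free energy. Vitali's theorem applied to $e^{f_L}$ shows that $f_L''$ converges locally uniformly on $(\beta_1,\infty)$. This derivative is the normalized variance in (I1).

**(I2).** This is the Peierls argument (Griffiths, 1964). Deleting a contour $\gamma$ shows that it occurs with probability at most $e^{-2\beta|\gamma|}$. Define its interior as the smaller sign class in a configuration whose only contour is $\gamma$, breaking ties arbitrarily. By the isoperimetric inequality for the box, the interior has at most $|\gamma|^2$ sites.

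In any configuration, the sites that lie in the interior of none of its contours all have the same sign. The expected number of remaining sites is at most

$$(L+1)^2\sum_{k\ge1}k^2M^ke^{-2\beta k},$$

which is at most $L^2/4$ once $\beta_1$ is large enough. Hence $E|\bar\sigma|\ge1/2$.
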